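# A Short Proof of the Regret Bound for Reinforcement Learning Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Laroche and Féraud, the absolute pseudo-regret bound for Epochal Stochastic Bandit Algorithm Selection (ESBAS). It follows one quantity: the loss an algorithm would reach if it completed a fixed quota of episodes on its own. This quantity is a supermartingale, and the bound follows with its original constants and without the fairness assumption. One qualification is necessary. The order compatibility assumption was printed for fixed trajectory sets, but the original proofs apply it to random ones. We prove the theorem under this second reading, and show by a two-algorithm example that it is false under the first.

## 1 Introduction

Online Algorithm Selection (AS) lets several Reinforcement Learning (RL) algorithms train on a common pool of trajectories, while a meta-algorithm decides which of them controls each episode. Sharing saves data, but it complicates the analysis, because no algorithm sees the data it would have collected alone.

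Laroche and Féraud (2018), hereafter LF, propose the meta-algorithm ESBAS. Their Theorem 3 bounds its regret in terms of the regret of the best algorithm run alone. The proof extracts that algorithm's trajectories from the pool and retrains on them. It then compares the extracted set with a solo run, through sums over stopped histories, and separately with the whole pool. It also invokes a fairness assumption and needs every algorithm to be selected infinitely often. We replace all of this with one supermartingale.

Section 2 sets out the problem and the related work. Section 3 recalls ESBAS and explains the argument and its scope, and Section 4 concludes. The formal statements are in Appendix B, and the complete proof of the main theorem is in Appendix C. Appendix D derives LF's two auxiliary theorems, and Appendix E gives the counterexample.

## 2 Algorithm Selection for RL

### 2.1 Online algorithm selection

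A portfolio $\mathcal P$ contains $K$ algorithms. From a trajectory set $\mathcal D$, algorithm $\alpha$ trains a policy with expected return $\mathbb E\mu^\alpha_{\mathcal D}$. Returns lie in an interval of length $B$. With $\mathbb E\mu^*_\infty=\sup_{\alpha,\mathcal D}\mathbb E\mu^\alpha_{\mathcal D}$, the *loss* of this policy is

$$L^\alpha(\mathcal D)=\mathbb E\mu^*_\infty-\mathbb E\mu^\alpha_{\mathcal D}\in[0,B].$$

Let $\mathcal D_0=\emptyset$. At meta-time $\tau\ge1$, a meta-algorithm $\sigma$ uses the past to select $\sigma(\tau)\in\mathcal P$. The policy that this algorithm trains on $\mathcal D_{s(\tau)}$ generates a trajectory $\varepsilon_\tau$, and $\mathcal D_\tau=\mathcal D_{\tau-1}\cup\varepsilon_\tau$. Here $s(\tau)\le\tau-1$ is the time of the latest policy update.

The *canonical* meta-algorithm $\sigma^\alpha$ always selects $\alpha$ and has $s(\tau)=\tau-1$. A *solo episode* of $\alpha$ is an episode that $\alpha$ controls after training on all the data available.

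### 2.2 Meta-algorithm evaluation

The *absolute* and *short-sighted* pseudo-regrets are

$$\overline\rho^{\sigma}_{abs}(T)=\sum_{\tau=1}^T\mathbb E\,L^{\sigma(\tau)}(\mathcal D_{s(\tau)}),\tag{1}$$

$$\overline\rho^{\sigma}_{ss}(T)=\sum_{\tau=1}^T\mathbb E\Big[L^{\sigma(\tau)}(\mathcal D_{s(\tau)})-\min_{\alpha\in\mathcal P}L^{\alpha}(\mathcal D_{s(\tau)})\Big].\tag{2}$$

LF print these with $\tau-1$ in place of $s(\tau)$, and use $s(\tau)$ when they analyse the bandit. Our main proof and our counterexample are valid under either convention.

### 2.3 Related work

AS goes back to Rice (1976). Agarwal et al. (2017) and Pacchiano et al. (2020) give regret bounds for selecting among bandit or RL learners, with different meta-algorithms and hypotheses. Li et al. (2025) show that data sharing can change the order of a learner's regret.

The only earlier proof of the ESBAS bound that we know is LF's. From it we keep the separation of the short-sighted regret, the split according to whether the best algorithm was selected often enough, and the summation in blocks of length $3K$.

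Our other tools are also familiar. Following the value function of one strategy along the run of another is the idea behind the performance difference lemma (Kakade and Langford, 2002). Inserting one step and propagating its effect by monotonicity is the pattern of the censoring inequality (Peres and Winkler, 2013), and LF's Appendix E contains a related induction. None of these results is invoked in our proofs.

## 3 Epochal Stochastic Bandit

**ESBAS description –** Epoch $\beta\ge0$ consists of the meta-times $2^\beta\le\tau<2^{\beta+1}$. Policies are trained when the epoch opens and then frozen, so $s(\tau)=2^\beta-1$. Within the epoch, a fresh copy of a stochastic bandit algorithm $\Xi$ chooses among the $K$ frozen policies.

**Theoretical analysis –** Fix an algorithm $\alpha$ and give it a quota of $n$ episodes. At any time, imagine interrupting ESBAS and letting $\alpha$ complete its quota alone, and consider the expected loss it would then have. At time zero, this is the loss of a solo run of length $n$. Once the quota is met, it is the actual loss of $\alpha$ on the shared data. In between, it does not increase on average. Hence $n$ selections under ESBAS are worth at least $n$ solo episodes, and it remains to count selections.

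The argument needs the relation "is a better trajectory set" to be preserved over successive episodes. After one episode the sets are random, so this must be assumed for random sets, which is how LF use their assumption. With fixed sets only, the theorem fails by a term linear in $T$ (Proposition 4).

## 4 Conclusion

The ESBAS bound reduces to a supermartingale inequality and a union bound over two epochs. Fairness between algorithms plays no part. What matters is that shared data should not harm the best algorithm's *future* learning. The counterexample shows that it is not enough for shared data to improve its present policy.

## A Glossary

| Symbol | Meaning | First use |
|---|---|---|
| $K$, $B$ | Portfolio size, length of the range of returns | 2.1 |
| $L^\alpha(\mathcal D)$ | Loss of $\alpha$ trained on $\mathcal D$ | 2.1 |
| $s(\tau)$ | Time of the latest policy update | 2.1 |
| $\varepsilon^\alpha$ | A new trajectory controlled by $\alpha$ | B.1 |
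| $L_n(\mathcal D)$ | Expected loss of $\alpha$ after $n$ further solo episodes | C |
| $N_t$ | Number of selections of $\alpha$ up to meta-time $t$ | C |

## B Theoretical analysis

### B.1 Assumptions

We write $\mathcal D\cup\varepsilon^\alpha$ for $\mathcal D$ extended by a new trajectory controlled by $\alpha$. Since ESBAS freezes policies, the controlling policy may have been trained on $\mathcal D$ or on an initial segment of it. As in LF's proofs, the assumptions apply whichever of these policies is used at each occurrence.

**Assumption 1 (More data is better data).** For all $\alpha,\alpha'\in\mathcal P$ and every trajectory set $\mathcal D$,

$$\mathbb E\,L^\alpha(\mathcal D\cup\varepsilon^{\alpha'})\le L^\alpha(\mathcal D).$$

This is LF's first assumption, written with losses.

**Assumption 2 (Order compatibility).** For every $\alpha\in\mathcal P$ and all random trajectory sets $X,Y$,

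$$\mathbb E\,L^\alpha(X)\le\mathbb E\,L^\alpha(Y)\ \Longrightarrow\ \mathbb E\,L^\alpha(X\cup\varepsilon^{\alpha})\le\mathbb E\,L^\alpha(Y\cup\varepsilon^{\alpha}).$$

LF print their second assumption for fixed sets, with a strict premise and with any algorithm in control of the new trajectory. The form above is the one they apply, explicitly in the induction step of their Appendix E and recursively in their Appendix G.

**Theorem 1 (Not worse than the worst).** Under Assumptions 1 and 2, every meta-algorithm with $s(\tau)=\tau-1$ satisfies

$$\overline\rho^{\sigma}_{abs}(T)\le\sum_{\alpha\in\mathcal P}\overline\rho^{\sigma^\alpha}_{abs}(T).$$

### B.2 Short-sighted pseudo-regret of ESBAS

Let $\Delta^\dagger_\beta$ be the smallest positive gap to the best frozen policy of epoch $\beta$, or $+\infty$ if all the policies tie.

**Theorem 2 (Short-sighted bound).** Suppose that the regret of $\Xi$ after $n$ pulls is at most $C\log_2(2n)/\Delta$ when the smallest positive gap is $\Delta$. Then

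$$\overline\rho^{\mathrm{ESBAS}}_{ss}(T)\le C\sum_{\beta=0}^{\lfloor\log_2T\rfloor}\mathbb E\Big[\frac{\beta+1}{\Delta^\dagger_\beta}\Big].$$

### B.3 Absolute pseudo-regret of ESBAS

**Theorem 3 (Absolute bound).** Let Assumptions 1 and 2 hold, and let $\alpha\in\mathcal P$. Suppose that, in each epoch $\beta$, ESBAS selects $\alpha$ at least $2^\beta/K$ times with probability at least $1-c\,2^{-\beta}$. Then, for all $T\ge9K^2$,

$$\overline\rho^{\mathrm{ESBAS}}_{abs}(T)\le(3K+1)\,\overline\rho^{\sigma^\alpha}_{abs}\Big(\Big\lfloor\frac T{3K}\Big\rfloor\Big)+\overline\rho^{\mathrm{ESBAS}}_{ss}(T)+6cB\log_2T.$$

LF's theorem is the case $\alpha=\alpha^*$, the algorithm with the smallest canonical regret. Their bandit hypothesis, as spelled out at the end of their Appendix G, is that $\alpha^*$ receives at least $N/K$ of the first $N$ pulls, except with probability $\mathcal O(1/N)$. We use it for $N=2^\beta$ only.

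LF also assume *fairness*: if $L^\alpha(\mathcal D)<L^\alpha(\mathcal D')$ for some $\alpha$, then $L^{\alpha'}(\mathcal D)\le L^{\alpha'}(\mathcal D')$ for all $\alpha'$. Theorem 3 does not need this. Nor does fairness rescue the fixed-set reading of order compatibility.

**Proposition 4 (Fixed sets are not enough).** There is a two-algorithm portfolio that satisfies Assumption 1, fairness, and order compatibility as printed by LF, and has the following properties when $\Xi$ is UCB1. Algorithm $\alpha^*$ is the unique best arm in every epoch, and always receives at least half of the epoch's pulls so far. Yet, for all $T$,

$$\overline\rho^{\sigma^{\alpha^*}}_{abs}(T)<2\qquad\text{and}\qquad\overline\rho^{\mathrm{ESBAS}}_{abs}(T)-\overline\rho^{\mathrm{ESBAS}}_{ss}(T)\ge\frac{T-3}{8}.$$

## C ESBAS absolute pseudo-regret bound

*Proof of Theorem 3.* Write $L=L^\alpha$. Let $L_n(\mathcal D)$ be the expected loss of $\alpha$ after $\mathcal D$ has been extended by $n$ solo episodes. Thus $L_0=L$ and $\overline\rho^{\sigma^\alpha}_{abs}(M)=\sum_{n<M}L_n(\emptyset)$.

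**One episode.** For every fixed $\mathcal D$, every $\alpha'\in\mathcal P$ and every $n\ge0$,

$$\mathbb E\,L_n(\mathcal D\cup\varepsilon^{\alpha'})\le L_n(\mathcal D),\qquad\mathbb E\,L_n(\mathcal D\cup\varepsilon^{\alpha})\le L_{n+1}(\mathcal D).\tag{3}$$

For $n=0$, these are Assumption 1, and Assumption 2 with $X=Y=\mathcal D$. Each inequality compares the mean losses of two random sets, and raising $n$ by one appends a solo episode to both sets. Assumption 2 therefore gives (3) by induction.

**The supermartingale.** Fix $n$, let $N_t$ count the selections of $\alpha$ up to meta-time $t$, and set

$$Z_t=L_{(n-N_t)^+}(\mathcal D_t).$$

Condition on the first $t$ episodes and on $\sigma(t+1)$. Either the index $(n-N_t)^+$ stays the same, and the first inequality of (3) applies, or $\alpha$ is selected and the index drops by one, and the second applies. So $Z$ is a nonnegative supermartingale with $Z_0=L_n(\emptyset)$. Since $Z_t=L(\mathcal D_t)$ whenever $N_t\ge n$,

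$$\mathbb E\,L(\mathcal D_t)\le L_n(\emptyset)+B\,\mathbb P(N_t<n).\tag{4}$$

**Summation.** Put $n_\tau=\lfloor(\tau-1)/(3K)\rfloor$. If $\tau$ lies in epoch $\beta\ge2$, the two preceding epochs are over by time $s(\tau)$, and their total length is $3\cdot2^{\beta-2}>\tau/3$. A union bound over these two epochs gives

$$\mathbb P(N_{s(\tau)}<n_\tau)\le c\,2^{1-\beta}+c\,2^{2-\beta}=6c\,2^{-\beta}.$$

These probabilities sum to at most $6c$ over each epoch. They vanish in epochs 0 and 1, where $n_\tau=0$. Hence, by (1), (2) and (4),

$$\overline\rho^{\mathrm{ESBAS}}_{abs}(T)-\overline\rho^{\mathrm{ESBAS}}_{ss}(T)\le\sum_{\tau=1}^T\mathbb E\,L(\mathcal D_{s(\tau)})\le\sum_{\tau=1}^TL_{n_\tau}(\emptyset)+6cB\log_2T.$$

Write $T=3KM+r$ with $0\le r<3K$, so that $r<M$ because $T\ge9K^2$. The first inequality of (3), applied to a solo episode, shows that $L_n(\emptyset)$ is non-increasing in $n$. Therefore

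$$\sum_{\tau=1}^TL_{n_\tau}(\emptyset)=3K\sum_{n<M}L_n(\emptyset)+rL_M(\emptyset)\le(3K+1)\,\overline\rho^{\sigma^\alpha}_{abs}(M).\qquad\blacksquare$$

*Remark.* Assumptions 1 and 2 enter only through (3), so the theorem holds whenever the single algorithm $\alpha$ satisfies (3). This is a real gain in scope. Assumption 2 makes the mean loss after a solo episode a function of the mean loss before it, and mixing random sets shows that this function is affine. It thus forces the solo learning curve to converge geometrically. Condition (3) allows any non-increasing curve $f$, as the case $L(\mathcal D)=f(|\mathcal D|)$ shows.

## D The two auxiliary bounds

*Proof of Theorem 1.* The supermartingale $Z$ of Appendix C exists for every meta-algorithm, every $\alpha$ and every $n$. Stop it just before the $(n+1)$th selection of $\alpha$, or at $T$ if that is earlier. This is a bounded stopping time, since the conditioning at time $t$ includes $\sigma(t+1)$. If the selection occurs by time $T$, its loss equals the stopped value of $Z$. By optional stopping, it contributes at most $L_n(\emptyset)$ to (1). Sum over $n<T$ and $\alpha\in\mathcal P$. $\blacksquare$

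*Proof of Theorem 2.* The argument is LF's. Given the past, epoch $\beta$ is a stochastic bandit problem with at most $2^\beta$ pulls, so it contributes at most $C(\beta+1)/\Delta^\dagger_\beta$ to (2). Take expectations and sum over the epochs. $\blacksquare$

## E Fixed sets are not enough

*Proof of Proposition 4.* Each episode consists of one action $a\in\{-1,0,\tfrac12,1\}$. Its return is $a$, and it produces the following observation.

| Action | $-1$ | $0$ | $\tfrac12$ or $1$ |
|---|---|---|---|
| Observation | $\tfrac12$ | $0$ or $1$, by a fair coin | $0$ |

Let $m(\mathcal D)$ be the largest observation in $\mathcal D$, with $m(\emptyset)=0$. Algorithm $\alpha^1$ plays $m(\mathcal D)$, and $\alpha^2$ always plays $-1$. Their losses are $1-m(\mathcal D)$ and $2$.

*The printed assumptions hold.* Assumption 1 holds because $m$ never decreases. Fairness, and order compatibility for $\alpha^2$, hold because the loss of $\alpha^2$ is constant. For $\alpha^1$, let $m(\mathcal D)<m(\mathcal D')$. Whichever policies generate the new trajectories $\varepsilon$ and $\varepsilon'$,

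$$\mathbb E\,m(\mathcal D\cup\varepsilon)\le m(\mathcal D')\le\mathbb E\,m(\mathcal D'\cup\varepsilon').$$

The first inequality is clear if $m(\mathcal D')=1$. Otherwise $m(\mathcal D)=0$ and $m(\mathcal D')=\tfrac12$, and every action has mean observation at most $\tfrac12$.

*The bandit hypothesis holds.* Run alone, $\alpha^1$ has regret $\sum_{n<T}2^{-n}<2$, so $\alpha^*=\alpha^1$. In each epoch, UCB1 (Auer et al., 2002) first tries $\alpha^1$ and then $\alpha^2$. After that it maximises the empirical mean plus a bonus that decreases with the arm's number of pulls. Returns within an epoch are deterministic, and that of $\alpha^1$ is strictly larger. So $\alpha^2$ is selected only when it has had strictly fewer pulls than $\alpha^1$.

*The conclusion fails.* The first three selections are $\alpha^1,\alpha^1,\alpha^2$. With probability $\tfrac14$, their observations are $0,0,\tfrac12$. On this event only the actions $\tfrac12$ and $-1$ are played afterwards, so $m$ stays at $\tfrac12$ for ever. By (1) and (2),

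$$\overline\rho^{\mathrm{ESBAS}}_{abs}(T)-\overline\rho^{\mathrm{ESBAS}}_{ss}(T)=\sum_{\tau=1}^T\mathbb E\big[1-m(\mathcal D_{s(\tau)})\big]\ge\frac{T-3}{8}.$$

LF's bound would make this difference at most $14+\kappa\log T$ for some constant $\kappa$. $\blacksquare$
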